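\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\epsi{\varepsilon}
\def\alg{\mathtt{TwoRate}}
\def\val{\mathrm{val}}

\title{Optimal Path Dispersion for Near-Maximum Throughput in Two-Way Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A reserved connection should obtain high throughput from few paths. Let $F_k$ be the best throughput that $k$ paths can provide between two nodes. The standard polynomial-time method needs on the order of $k/\epsi$ paths to reach $(1-\epsi)F_k$. We show that fewer suffice in two-way networks, and we determine how many up to an absolute constant. Two-way networks comprise all undirected and full-duplex networks, together with directed multigraphs that have equal total capacity in both directions between any two nodes and all capacities within a factor $1/\epsi$.

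With $L$ distinct link capacities, $2\le L\le\ln(1/\epsi)$, our algorithm uses $O(k\epsi^{-1+1/L}/L)$ paths. With any number of capacities it uses $O(k/(\epsi\log(1/\epsi)))$ paths. Unless P$=$NP, both bounds are optimal for two-way networks, for every fixed $\epsi\le1/256$. For two and three capacities the lower bound holds already in undirected and full-duplex networks, where the answers are $\Theta(k/\epsi^{1/2})$ and $\Theta(k/\epsi^{2/3})$. For more capacities it uses the directed multigraphs.
\end{abstract}

\section{Introduction}

Advance reservation systems move a large file over several dedicated paths at once. Each path has to be set up, and each adds a stream that the receiver must reassemble. The number of paths, called the \emph{dispersion} of the connection, is therefore a cost to be weighed against throughput.

Cohen, Fazlollahi and Starobinski~\cite{CFS} proved that $\lceil\alpha|E|\rceil$ paths carry a fraction $1-e^{-\alpha}$ of any flow. The factor $|E|$ is needed in the worst case, yet three to five paths were enough in their simulations. This calls for a guarantee that adapts to the instance. If $k$ paths can deliver throughput $F_k$, how many paths does an efficient algorithm need to deliver $(1-\epsi)F_k$?

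The known answer is $O(k/\epsi)$, obtained by giving all paths the same rate~\cite{BKS,BO}. We determine the right order when every link has capacity available in the opposite direction. It depends on the number $L\ge2$ of distinct link capacities. Define
\begin{equation}\label{eq:phi}
\lambda=\min\{L,\ln(1/\epsi)\},\qquad
\Phi=\frac{\epsi^{-1+1/\lambda}}{\lambda}.
\end{equation}
Thus $\Phi$ has order $\epsi^{-1/2}$ for two capacities, $\epsi^{-2/3}$ for three, and $1/(\epsi\log(1/\epsi))$ when their number is unrestricted.

We first give a polynomial-time algorithm, $\alg$, which reaches $(1-\epsi)F_k$ with $O(k\Phi)$ paths in two-way networks. It sends most of the traffic on paths of one large rate. It then repairs the rounding errors with paths of a small rate, some of which run against the large ones.

We then prove that reaching this throughput with $k\Phi/400$ paths in two-way networks is NP-hard, for every fixed $\epsi\le1/256$ and every $L\ge2$. In particular, unless P$=$NP, no efficient algorithm retains the exponential convergence of~\cite{CFS} with $k$ in place of $|E|$.

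The scope of these results is as follows. They concern one connection and are asymptotic in $\epsi$. In undirected and full-duplex networks the algorithm applies for every $L$, and we prove it optimal for $L=2,3$. For $L\ge4$ our hard instances have fast links whose opposite direction consists of many slow parallel links. In arbitrary directed networks the lower bound holds, but the algorithm does not apply.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the model and explains why a single rate is not enough. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Related Work}\label{sec:related}

Computing $F_k$ is the maximum $k$-splittable flow problem of Baier, K\"ohler and Skutella~\cite{BKS}. They proved it NP-hard and obtained a $1/2$-approximation from paths of equal rate. The same rounding argument gives $(1-\epsi)F_k$ with $O(k/\epsi)$ paths. Banner and Orda~\cite{BO} study this kind of trade-off for congestion. Koch and Spenke~\cite{KS} rule out a ratio above $5/6$ with $k$ paths, in directed and undirected graphs, unless P$=$NP. These hardness results do not allow the algorithm any extra paths.

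A related problem is to decompose a given flow into the fewest paths. Hartman et al.~\cite{HHKRS} show that it is APX-hard, and cover a fraction $1-\epsi$ of the flow with $O(1/\epsi^2)$ times the optimal number. Later approximation results depend on width parameters of the graph~\cite{Cac,GJMT}. C\'aceres et al.~\cite{Cac} also show that negative path weights permit a logarithmic approximation. Our use of the opposite direction plays a similar corrective role, although all our rates are positive. We know of no earlier bound of order $o(k/\epsi)$ for undirected networks.

Our reductions borrow several ideas. Shepherd and Vetta~\cite{SV} obtain hardness from links that are too slow for large demands. Our starting problem is that of paths avoiding forbidden pairs~\cite{GMO}, amplified by the substitution used for min-max paths by Kasperski and Zieli\'nski~\cite{KZ}. We also use the elementary bound on Kakeya sets in a finite plane (see~\cite{Wolff}) and, for one case, Zuckerman's hardness theorem for independent sets~\cite{Zuck}.

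\section{Equal-Rate Routing and its Limitations}\label{sec:model}

\subsection{Network Model}

A network is a multigraph $G(V,E)$ with a source $s$, a destination $d$ reachable from $s$, and positive rational capacities $C(e)$. A link may be directed or undirected. A \emph{full-duplex link} is a pair of opposite directed links of equal capacity.

A \emph{routing} is a finite collection of simple $s$--$d$ paths with positive rates. The rates of the paths using a link $e$, in either direction if $e$ is undirected, must sum to at most $C(e)$. The \emph{throughput} is the sum of all rates, and the \emph{dispersion} is the number of paths. Let $F_k$ be the largest throughput with dispersion at most $k$. Since $|E|$ paths carry a maximum flow, we may assume $k\le|E|$.

A network is \emph{symmetric} if each of its links is undirected or full-duplex. It is \emph{$\epsi$-balanced} if
\begin{itemize}
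\item its links are directed, and for all nodes $v,w$ the links from $v$ to $w$ have the same total capacity as those from $w$ to $v$; and
\item its largest capacity is at most $1/\epsi$ times its smallest.
\end{itemize}
For a given $\epsi$, a network of either kind is called \emph{two-way}.

\subsection{Paths of Equal Rate}

Let $B$ be the bottleneck capacity of a widest $s$--$d$ path. Then $B\le F_k\le kB$. A \emph{guess} is a number $\hat F\in\{B,2B,4B,\dots\}$ with $\hat F\le kB$. One guess satisfies $\hat F\le F_k<2\hat F$, and we call it \emph{correct}. For a guess $\hat F$, set
\[
u=\frac{\epsi\hat F}{200k},\qquad c(e)=\lfloor C(e)/u\rfloor ,
\]
and delete the links with $c(e)=0$. The next lemma is the rounding argument of~\cite{BKS}.

\begin{lemma}\label{lem:ref}
For the correct guess, the capacities $c$ admit a routing with at most $k$ paths and integer rates whose throughput $W$ satisfies
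\[
W\ge F_k/u-k,\qquad 199k/\epsi\le W<400k/\epsi .
\]
\end{lemma}
\begin{IEEEproof}
Divide the rates of an optimal $k$-path routing by $u$ and round down. Each path loses less than $1$. The load of a link is an integer at most $C(e)/u$, hence at most $c(e)$. Finally, $200k/\epsi\le F_k/u<400k/\epsi$.
\end{IEEEproof}

We call this the \emph{reference routing}. It shows that an integral flow for the capacities $c$ can deliver $(1-\epsi)F_k$ on $O(k/\epsi)$ paths of rate $u$, in any network.

Equal rates cannot do better, even with two capacities. For even $k$ and $\epsi<1/2$, join $s$ to $d$ by $k/2$ links of capacity $1$ and $k/2$ links of capacity $2\epsi$. Then $(1-\epsi)F_k>k/2$, so a slow link must be used. The common rate is thus at most $2\epsi$, and more than $k/(4\epsi)$ paths are needed.

\section{The $\alg$ Algorithm}\label{sec:alg}

In this section $\epsi\le1/8$, and the network is two-way with at most $L\ge2$ distinct capacities. Rates are measured in units of $u$. Put
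\[
\Gamma=\lambda\epsi^{-1/\lambda}=\frac1{\epsi\Phi},\qquad A=\frac{100}{\epsi}.
\]
The function $t\mapsto t\epsi^{-1/t}$ decreases on $[2,\ln(1/\epsi)]$, so
\begin{equation}\label{eq:gamma}
\Gamma\le2\epsi^{-1/2}.
\end{equation}
Fix an integer $D\in[\Gamma,2\Gamma]$. The two rates will be $D$ and $1$.

We use the two-way assumption only through the following fact, which holds for every guess.
\begin{quote}
(R) The links opposite to a directed link $e$ have total rounded capacity at least $c(e)/2$.
\end{quote}
This is immediate for a full-duplex link. In an $\epsi$-balanced network every capacity is at least $\epsi B\ge200u$, so rounding removes less than half of it.

\subsection{Choosing a Threshold}

Given a threshold $\theta$, call a link \emph{fast} if $c(e)\ge\theta$ and \emph{slow} otherwise. Paths of rate $D$ will use only fast links. Rounding them will cost a fraction $O(D/\theta)$ of the traffic that needs slow links, so we seek a threshold for which that traffic is small.

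Let $16D=\theta_0<\theta_1<\dots<\theta_q=A$, where $\theta_1,\dots,\theta_{q-1}$ are the values of $c$ strictly between $16D$ and $A$. Let $U(\theta)$ be the total rate of the reference paths that contain a link of capacity below $\theta$.

\begin{lemma}\label{lem:threshold}
For the correct guess, some $\theta\in\{\theta_1,\dots,\theta_q\}$ satisfies $U(\theta)\le32k\theta/D$.
\end{lemma}
\begin{IEEEproof}
We may assume $U(\theta_1)>0$, so some capacity is at most $\theta_0$. Some reference path has rate above $A$, so some capacity exceeds $A$. Hence $q\le L-1$.

If reference path $i$ has rate $w_i$ and bottleneck capacity $b_i$, then
\[
\int_0^\infty U(t)\,t^{-2}\,dt=\sum_i w_i/b_i\le k .
\]
The function $U$ is constant on each $(\theta_{j-1},\theta_j]$. With $\tau=\min_{j\ge1}U(\theta_j)/\theta_j$, this gives
\[
k\ge\tau\Delta,\qquad
\Delta=\sum_{j=1}^q\Bigl(\frac{\theta_j}{\theta_{j-1}}-1\Bigr).
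\]
It suffices to show $\Delta\ge\Gamma/16$, because $D\le2\Gamma$. The ratios in $\Delta$ have product $A/(16D)\ge3/(\epsi\Gamma)$.

Suppose $L\le\ln(1/\epsi)$, and let $\beta=\epsi^{-1/L}\ge e$. The product is at least $\beta^{L-1}/L\ge(\beta/2)^{L-1}$. Pad the sum to $L-1$ terms with ratios equal to $1$. The arithmetic--geometric mean inequality gives
\[
\Delta\ge(L-1)(\beta/2-1)\ge\frac L2\cdot\frac\beta8=\frac\Gamma{16}.
\]

Otherwise $\Gamma=e\ln(1/\epsi)$. By (\ref{eq:gamma}) the product is at least $\epsi^{-1/2}$. Since $t-1\ge\ln t$, we get $\Delta\ge\frac12\ln(1/\epsi)\ge\Gamma/16$.
\end{IEEEproof}

\subsection{The Linear Program}

Regard a directed link as one arc and an undirected link as two opposite arcs. Write $c(a)$ for the capacity of the link of arc $a$, and $\val$ for the net outflow of a flow from $s$.

The variables are three nonnegative $s$--$d$ flows. The flow $x$ will be rounded to rate $D$, the flow $z$ is a reserve that accompanies it, and the flow $y$ may use slow links. We maximize $\val(x+z+y)$ subject to
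\begin{align}
&\textstyle\sum_{a\text{ of }e}(x_a+z_a+y_a)\le c(e)\quad\text{for each link }e,\label{lp:cap}\\
&x_a=0\quad\text{on slow links},\label{lp:slow}\\
&8D\,x_a/c(a)\le z_a\le x_a\quad\text{for each arc }a,\label{lp:res}\\
&0\le\val(x)\le400k/\epsi,\quad0\le\val(z)\le8Dk,\label{lp:xz}\\
&0\le\val(y)\le32k\theta/D.\label{lp:y}
\end{align}

\begin{lemma}\label{lem:lp}
For the correct guess and the threshold of Lemma~\ref{lem:threshold}, the optimum is at least $W$.
\end{lemma}
\begin{IEEEproof}
Put the reference paths that contain a slow link into $y$. Every other reference path, of rate $w_i$, gives $\min\{w_i/2,8D\}$ to $z$ and the rest to $x$.

Only the left inequality of (\ref{lp:res}) on fast links needs an argument. If some path through $a$ gives $8D$ to $z$, it follows from $x_a\le c(a)$. Otherwise $z_a=x_a$, and it follows from $c(a)\ge8D$.
\end{IEEEproof}

\subsection{Rounding and Repair}

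Group the links into \emph{bundles}. Each undirected link is a bundle, and all directed links between two given nodes form one bundle. Orient each bundle arbitrarily. Let $x^+$ and $x^-$ be the totals of $x$ along and against the orientation, and let $X=x^+-x^-$. Define $z^\pm,Z$ and $y^\pm,Y$ in the same way.

The signed values $X$ form a flow on the bundles.By the integrality theorem for circulations, we can compute a signed flow $X'$ in which each entry of $X$, and also $\val(X)$, is rounded up or down to an adjacent multiple of $D$. Entries that are already multiples of $D$ do not change. Set $\delta=4D/\theta\le1/4$ and
\[
Q=(X-X')+Z+(1-\delta)Y .
\]
This is also a signed $s$--$d$ flow.

\begin{lemma}\label{lem:repair}
The flow $X'$ can be placed on the links in multiples of $D$ so that $Q$ fits in the remaining capacity.
\end{lemma}
\begin{IEEEproof}
Consider one bundle and let $\eta=X'-X$, so $|\eta|<D$. If $X=0$, then $X'=0$ and the claim follows from (\ref{lp:cap}). Assume $X\ne0$.

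\emph{An undirected link.} Its capacity $c$ is at least $\theta$, and we need $|X'|+|Q|\le c$.

Suppose first that $x^++x^-\ge c/4$. Choose the orientation so that $x^+\ge c/8$. Then (\ref{lp:res}) gives $x^+\ge z^+\ge D$. Therefore
\begin{align*}
|X'|&\le(x^++\eta)+x^-,\\
|Q|&\le(z^+-\eta)+z^-+y^++y^- .
\end{align*}
The error cancels in the sum, which is at most $c$.

Otherwise $t=x^++x^-+z^++z^-$ is less than $c/2$, by (\ref{lp:res}). Hence
\begin{align*}
|X'|+|Q|&\le t+2D+(1-\delta)(c-t)\\
&\le c+2D-\delta c/2\le c .
\end{align*}

\emph{A directed bundle.} Orient it so that $X>0$, and let $c^\pm$ be its total capacities in the two directions.

Every fast arc satisfies $x_a\le c(a)-D$. Indeed, a larger $x_a$ would exceed $c(a)/2$ and force $z_a\ge4D$, violating (\ref{lp:cap}). Thus $X$ is at most the sum of $D\lfloor c(a)/D\rfloor$ over the fast forward arcs. This sum is a multiple of $D$, so it also bounds $X'$. We can therefore place $X'\ge0$ on those arcs in multiples of $D$.

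It remains to show $-c^-\le Q\le c^+-X'$. The second inequality holds because
\[
X'+Q\le x^++z^++y^+\le c^+ .
\]
For the first, (R) gives $c^-\ge\theta/2$, so $\delta c^-\ge D$. Since $z^-\le x^-$ and $\delta\le1/2$,
\begin{align*}
-Q&\le D+z^-+(1-\delta)y^-\\
&\le D+(1-\delta)(x^-+z^-+y^-)\le c^- .
\end{align*}
\end{IEEEproof}

For every guess and every $\theta\in\{\theta_1,\dots,\theta_q\}$, algorithm $\alg$ performs the following steps. It returns the best routing found.
\begin{enumerate}
\item Solve the linear program.
\item Compute $X'$ and place it as in Lemma~\ref{lem:repair}. Decompose it into $\val(X')/D$ paths of rate $D$, discarding cycles.
\item In the remaining capacity, compute an integral flow of value $\max\{0,\lceil\val(Q)\rceil\}$. Decompose it into paths of rate $1$.
\end{enumerate}
The flow in step 3 exists because $Q$ fits and the remaining capacities are integers.

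\begin{theorem}\label{thm:alg}
Let $0<\epsi\le1/8$ and $L\ge2$. On a two-way network with at most $L$ distinct capacities, $\alg$ returns a routing of throughput at least $(1-\epsi)F_k$ and dispersion $O(k\Phi)$, with an absolute constant. Its running time is polynomial in the input size and $1/\epsi$.
\end{theorem}
\begin{IEEEproof}
In every run, step 2 creates at most $400k/(\epsi D)+1$ paths. By (\ref{lp:xz}), (\ref{lp:y}) and $\theta\le A$, step 3 creates at most
\[
1+D+8Dk+3200k/(\epsi D)
\]
paths. We have $1/(\epsi D)\le\Phi$, and (\ref{eq:gamma}) gives $D\le8\Phi$. The dispersion is therefore $O(k\Phi)$.

In the run of Lemma~\ref{lem:lp}, the throughput is at least
\[
\val(X')+\val(Q)\ge W-\delta\,\val(y)\ge W-128k .
\]
In the original units this is at least $F_k-129ku\ge(1-\epsi)F_k$.

There are $O(|E|\log 2k)$ runs. Each solves one linear program of polynomial size and two flow problems.
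\end{IEEEproof}

\section{Lower Bounds on Path Dispersion}\label{sec:lower}

We reduce from 3SAT. Each construction is a network with a target throughput $F$, which $k$ paths attain if the formula is satisfiable. Call a path in a routing \emph{wide} if its rate exceeds $1$. If the formula is unsatisfiable, we show that any routing of throughput near $F$ carries a constant fraction of $F$ on paths that are not wide.

For a node set $S$ with $s\in S$ and $d\notin S$, let $C(S)$ be the total capacity of the links by which a path can leave $S$. If path $i$ has rate $w_i$ and leaves $S$ exactly $n_i\ge1$ times, then $\sum_iw_in_i\le C(S)$. Hence
\begin{equation}\label{eq:cut}
\text{throughput}\le C(S)-\sum_iw_i(n_i-1).
\end{equation}
The idea is to force a wide path to leave a nearly minimum cut very many times.

\subsection{Paths and Gates}

\begin{lemma}\label{lem:gates}
Fix a power of two $M\ge2$. From a 3SAT formula one can construct, in polynomial time, an undirected multigraph $H$ with two terminals and a list of $M$-element edge sets, called \emph{gates}, with these properties.
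\begin{enumerate}
\item If the formula is satisfiable, some simple path between the terminals meets each gate in at most one edge.
\item Otherwise, every simple path between the terminals contains a whole gate.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $M=2$, represent each clause by parallel edges, one per literal, and connect the clauses in series. The gates are the pairs of edges with complementary literals.

To pass from $M$ to $2M$, take the graph for $2$ and replace each edge by a copy of the graph for $M$. For each original gate $\{e,e'\}$, form all unions of a gate in the copy of $e$ and a gate in the copy of $e'$.

In the satisfiable case, follow the good outer path and the good path in each copy. This enters at most one of the two copies involved in a new gate, and meets the gate at most once there. In the unsatisfiable case, every path traverses both copies of some original gate and contains a gate in each. The construction takes $\log_2M-1$ such steps, each of polynomial size.
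\end{IEEEproof}

We may assume that there is at least one gate. By repeating gates, we make their number a prime $p$ and index them by $\mathbb Z_p$.

\subsection{Filters}

Let $f$ be an integer with $8f\le M$, let $\rho\ge2$ divide $f$, and let $T\ge2pM$ be even.

A \emph{zigzag} is a path $v_0v_1\cdots v_T$ of full-duplex links of capacity $f$. Its nodes are even or odd according to their index. A \emph{stage} consists of $M$ disjoint zigzags, an input hub and an output hub. For each zigzag link, there are $\rho$ directed links from the input hub to its even end, and $\rho$ from its odd end to the output hub. These \emph{feeders} have capacity $f/\rho$. Any $M-1$ zigzags of a stage can carry $(M-1)T\rho$ paths of rate $f/\rho$ from hub to hub.

A \emph{filter} with parameters $(f,\rho,T)$ is built as follows.
\begin{itemize}
\item It has $p^2$ \emph{tracks}, indexed by $\xi=(\xi_1,\xi_2)\in\mathbb Z_p^2$. Track $\xi$ has hubs $h_{\xi,p},\dots,h_{\xi,0}$. For $1\le j\le p$, its stage $j$ has input hub $h_{\xi,j}$ and output hub $h_{\xi,j-1}$. The track thus visits its stages in decreasing order.
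\item Stage $j$ of track $\xi$ is assigned gate $\xi_2-j\xi_1\bmod p$. Its $M$ zigzags are matched with the $M$ edges of that gate.
\item There are copies $H_1,\dots,H_p$ of $H$ in series, where $H_j$ has terminals $a_{j-1}$ and $a_j$. Each edge of $H_j$ is replaced by a path through all the stage-$j$ zigzags matched with it. A full-duplex \emph{connector} of capacity $f$ is placed before, between and after these zigzags. An edge with no zigzag becomes one connector. From now on $H_j$ denotes this subdivision of $H$.
\end{itemize}

The filter is attached to the network by directed \emph{lanes}. One \emph{tested lane} of capacity $f$ enters at $a_0$ and leaves at $a_p$. For each track, $(M-1)T\rho$ \emph{pool lanes} of capacity $f/\rho$ enter at $h_{\xi,p}$ and leave at $h_{\xi,0}$. The number of pool lanes is
\begin{equation}\label{eq:K}
K=p^2(M-1)T\rho .
\end{equation}

We use three versions of a construction. In the \emph{balanced} version, every lane link or feeder, of capacity $c$ say, is given $c$ opposite links of capacity $1$. In the \emph{undirected} and \emph{full-duplex} versions, all links are instead made undirected or full-duplex, respectively.

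A path \emph{passes} a filter if, for every $j$, it has a subpath inside $H_j$ joining $a_{j-1}$ and $a_j$.

\begin{lemma}\label{lem:filter}
The following hold in all three versions.

(a) If the formula is satisfiable, a filter can carry one path at full rate from each entering lane to the same leaving lane, all simultaneously.

(b) Suppose the formula is unsatisfiable. Let $S_0$ contain $s$ and the tails of the entering pool lanes, but neither $d$ nor any node of the filter. If a wide path of a routing passes the filter, the throughput is less than $C(S_0)-K/(8\rho)$.
\end{lemma}
\begin{IEEEproof}
(a) The tested path follows the good path of Lemma~\ref{lem:gates} in each $H_j$. It occupies at most one zigzag of each stage. The pool paths use $M-1$ others.

(b) In each $H_j$ the wide path contains a gate, with index $g_j$ say. It therefore traverses every zigzag of stage $j$ in each track on the line $\xi_2=j\xi_1+g_j$. These $p$ lines have distinct slopes, so their union contains
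\[
\nu\ge p^2-\binom p2\ge p^2/2
\]
tracks. For each such track $\xi$, choose one fully traversed stage $j(\xi)$.

Form $S$ by adding to $S_0$, for each of these tracks,
\begin{itemize}
\item the hubs $h_{\xi,j}$ with $j\ge j(\xi)$;
\item all zigzag nodes in the stages $j>j(\xi)$;
\item the even zigzag nodes in stage $j(\xi)$.
\end{itemize}
The entering lanes of the track, of total capacity $(M-1)Tf$, no longer cross the cut. No feeder crosses it in either direction. The links that newly leave it are $MT$ zigzag links and at most $2pM$ connectors per track. Thus
\[
C(S)\le C(S_0)+\nu f(T+2pM)\le C(S_0)+\nu MT/4 .
\]

The wide path leaves $S$ at least $T/2$ times on each of the $\nu M$ chosen zigzags. By (\ref{eq:cut}), the throughput is at most
\[
C(S_0)-\nu MT/4+1\le C(S_0)-p^2MT/8+1 .
\]
Since $p^2T>8$, this is less than $C(S_0)-K/(8\rho)$.
\end{IEEEproof}

A wide path might try to avoid this penalty by travelling along a track. The decreasing order of the stages makes that useless.

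\begin{lemma}\label{lem:noskip}
In the balanced version, a simple path from $a_0$ to $a_p$ inside a filter that uses no link of capacity $1$ passes the filter.
\end{lemma}
\begin{IEEEproof}
The path uses feeders only in their original direction, so it never visits a hub $h_{\xi,p}$.

For $1\le j<p$, let $N_j$ consist of the nodes of $H_1,\dots,H_j$ and all hubs $h_{\xi,i}$ with $i<j$. Every usable link leaving $N_j$ inside the filter starts at $a_j$. The path is simple, so it lies in $N_j$ up to its visit to $a_j$ and outside $N_j$ afterwards.

Between $a_{j-1}$ and $a_j$ it can therefore visit only $H_j$ and the hubs $h_{\xi,j-1}$. From such a hub it would have to re-enter $N_{j-1}$ or, if $j=1$, leave the filter. So it stays in $H_j$.
\end{IEEEproof}

\subsection{Any Number of Capacities}

We now use filters recursively. A wide path that does not pass a filter must leave on a pool lane, and the pool lanes are tested immediately afterwards.

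\begin{theorem}\label{thm:lower}
Fix $0<\epsi\le1/256$ and $L\ge2$. Given an $\epsi$-balanced network with at most $L$ distinct capacities, and numbers $k$ and $F$, it is NP-hard to distinguish these cases:
\begin{enumerate}
\item $F_k=F$;
\item every routing of throughput at least $(1-\epsi)F$ has dispersion greater than $k\Phi/400$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Parameters.} Set
\[
m=\Bigl\lfloor\log_2\frac1{16\epsi}\Bigr\rfloor,\quad
t=\Bigl\lceil\frac m{\lfloor\lambda\rfloor}\Bigr\rceil,\quad
\ell=\Bigl\lceil\frac mt\Bigr\rceil,\quad R=2^t .
\]
Then $2\le\ell\le\lambda\le L$. For $0\le b<\ell$ let $f_b=2^{\min\{bt,m-t\}}$. Thus $f_0=1$, the top rate is $f_*=f_{\ell-1}=2^{m-t}$, and each ratio $\rho_b=f_b/f_{b-1}$ is a power of two in $[2,R]$.

Take $M=8f_*$ and $T_b=2pMR/\rho_b$. By (\ref{eq:K}), the filters with parameters $(f_b,\rho_b,T_b)$ all have the same number $K$ of pool lanes.

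\emph{The network.} For each $b$ there are $K$ lanes of capacity $f_b$, forming \emph{class} $b$. A filter for a lane of class $b\ge1$ has parameters $(f_b,\rho_b,T_b)$. It tests that lane and uses all of class $b-1$ as its pool.

Define sequences of filters recursively. The sequence $\Sigma_0$ is empty. The sequence $\Sigma_b$ contains, for each lane of class $b$ in turn, a filter for that lane followed by a fresh copy of $\Sigma_{b-1}$. The network consists of $\Sigma_{\ell-1}$. Each lane starts at $s$, visits in order the filters that use it, and ends at $d$, with one link between consecutive stops.

We take the balanced version. It has $\ell$ capacities, all between $1$ and $1/\epsi$. It has at most $(2K)^\ell$ filters, so its size is polynomial for fixed $\epsi$. Let
\[
k=\ell K,\qquad F=K\sum_bf_b<2Kf_* .
\]
The links leaving $s$ have total capacity $F$, and
\begin{equation}\label{eq:budget}
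\epsi F<K/(8R).
\end{equation}
If the formula is satisfiable, Lemma~\ref{lem:filter}(a) gives $F_k=F$.

\emph{The unsatisfiable case.} Consider a routing of throughput at least $(1-\epsi)F$. For any filter, let $S_0$ consist of $s$ and all earlier filters. Exactly one link of each lane leaves $S_0$, so $C(S_0)=F$. By Lemma~\ref{lem:filter}(b) and (\ref{eq:budget}), no wide path passes a filter.

Wide paths use lanes only in the forward direction. We claim that no wide path is on a lane of class $b$ at the start of a copy of $\Sigma_b$. This is clear for $b=0$, where the capacity is $1$. For $b\ge1$, such a path would next enter the filter for its lane at $a_0$. By Lemma~\ref{lem:noskip} it cannot leave at $a_p$. It must leave on a lane of class $b-1$, at the start of a copy of $\Sigma_{b-1}$. This contradicts the induction hypothesis.

Hence every path that starts on a top-class lane has rate at most $1$. These paths carry at least $Kf_*-\epsi F\ge Kf_*/2$, so the dispersion is at least $kf_*/(2\ell)$.

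Finally, $2^m>1/(32\epsi)$ and
\[
R\le2\epsi^{-1/\lfloor\lambda\rfloor}\le2e\,\epsi^{-1/\lambda}.
\]
For the last inequality, either $\lambda$ is an integer, or $\epsi^{-1/\lambda}=e$ and $\lfloor\lambda\rfloor\ge\lambda/2$. It follows that
\[
\frac{f_*}{2\ell}=\frac{2^m}{2\ell R}>\frac{\Phi}{128e}>\frac\Phi{400}.
\]
\end{IEEEproof}

\subsection{Undirected and Full-Duplex Networks}

Lemma~\ref{lem:noskip} relies on wide paths using feeders in only one direction. If the feeders of a filter have capacity $1$, wide paths cannot use them at all, and the lemma is not needed. This handles two capacities. A further construction handles three.

\begin{theorem}\label{thm:sym}
For $L=2$ and $L=3$, the statement of Theorem~\ref{thm:lower} also holds for undirected networks and for full-duplex networks.
\end{theorem}
\begin{IEEEproof}
\emph{Two capacities.} Take the undirected or full-duplex version of the preceding network, where now $\ell=2$. Without its unit links, this network offers only $K$ internally disjoint chains $s,H_1,\dots,H_p,d$, one per filter. Every wide path therefore passes a filter. In the unsatisfiable case, Lemma~\ref{lem:filter}(b) and (\ref{eq:budget}) exclude wide paths, and the count is unchanged.

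\emph{Three capacities.} Let $\rho=\lfloor(32\epsi)^{-1/3}\rfloor\ge2$, and fix a power of two $M\ge64\rho^2$.

We use the following form of Zuckerman's theorem~\cite{Zuck}. For every fixed $\gamma>0$, a formula can be mapped in polynomial time to an $n$-node graph $J$ whose independence number is at least $n^{1-\gamma}$ if the formula is satisfiable, and at most $n^\gamma$ otherwise. Take $\gamma=1/(2M)$ and $\kappa=\lceil n^{1-\gamma}\rceil$.

In the unsatisfiable case, the Ramsey bound shows that every set of at least $(n^\gamma+1)^{M-1}$ nodes of $J$ contains an $M$-clique. We may assume that $n$ is large enough for this number to be at most $\kappa/4$, since smaller graphs can be examined directly.

All filters will have parameters $(\rho,\rho,T)$ with $T=2pM\kappa n$. Put $T'=p^2T$, so that $K=(M-1)T'\rho$. Note that $\kappa$ divides $K$ and $T'\ge n$. For $b=0,1,2$ there are $K$ lanes of class $b$, with capacity $\rho^b$. Let $k=3K$ and $F=K(1+\rho+\rho^2)$. Then $\epsi F<K/(16\rho)$.

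Divide class 2 into groups of $\kappa$ lanes and treat the groups one after another. The lanes of a group run from $s$ to a node $v$, and from a node $w$ to $d$. Between $v$ and $w$ run $n$ parallel \emph{wires} of capacity $\rho^2$, one for each node of $J$. For every $M$-clique of $J$ in turn, add the following.
\begin{itemize}
\item Insert a zigzag of length $T'$ and capacity $\rho^2$ into each wire of the clique.
\item Make these zigzags a stage, with feeders of capacity $\rho$. All lanes of class 1 enter its input hub and leave its output hub.
\item Let each feeder of this stage be the tested lane of its own filter, with class 0 as the pool.
\end{itemize}
Order the parts of a stage as follows: input hub, filters of the incoming feeders, zigzags, filters of the outgoing feeders, output hub. The nodes $v$ and $w$ precede and follow all stages of their group. All lanes and wires visit their stops in this order. The network has polynomial size, and we take its undirected or full-duplex version.

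If the formula is satisfiable, each group uses the wires of an independent set of size $\kappa$. This occupies at most one zigzag for each clique, leaving room for class 1. Lemma~\ref{lem:filter}(a) then gives $F_k=F$.

Suppose it is unsatisfiable, and consider a routing of throughput at least $(1-\epsi)F$. Let $S_0$ contain all nodes preceding some filter. It is crossed once by each lane of class 0, each class-2 lane of another group, and each wire of the current group. It is also crossed by $MT'\rho$ feeders, of total capacity $K\rho+T'\rho^2$. Hence
\begin{equation}\label{eq:slack}
C(S_0)\le F+(n+T')\rho^2\le F+\frac K{16\rho}.
\end{equation}
By Lemma~\ref{lem:filter}(b), no wide path passes a filter. Since the pool lanes and feeders of a filter have capacity $1$, no wide path gets through a filter at all. A wide path starting on class 2 must therefore follow one wire from $v$ to $w$.

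Suppose that, in some group, all wires of an $M$-clique carry such paths. Let $S$ contain all nodes preceding the zigzags of that clique, together with their even nodes. The bound (\ref{eq:slack}) holds for $S$, with zigzag links in place of feeders. Each of $M$ distinct wide paths leaves $S$ at least $T'/2+1$ times. By (\ref{eq:cut}), the throughput is at most
\[
F+\frac K{16\rho}-\frac{MT'}2<F-\frac K{16\rho},
\]
a contradiction.

So fewer than $\kappa/4$ wires per group carry wide paths. The paths starting on class 2 carry at least $K\rho^2-\epsi F\ge\frac34K\rho^2$, of which the wide ones carry at most $\frac14K\rho^2$. The dispersion is therefore at least $K\rho^2/2=k\rho^2/6$. Since $\rho\ge\frac12(32\epsi)^{-1/3}$ and $\Phi=\epsi^{-2/3}/3$, this exceeds $k\Phi/400$.
\end{IEEEproof}

An algorithm that always reached $(1-\epsi)F_k$ with at most $k\Phi/400$ paths would distinguish the two cases of these theorems. Together with Theorem~\ref{thm:alg}, this gives the following.

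\begin{corollary}
Assume P$\ne$NP, and fix $0<\epsi\le1/256$ and $L\ge2$. On two-way networks with at most $L$ distinct capacities, the best factor $\alpha$ for which throughput $(1-\epsi)F_k$ can always be reached in polynomial time with $\alpha k$ paths is $\Theta(\Phi)$, with absolute constants. For $L=2,3$ the same holds on undirected networks alone and on full-duplex networks alone.
\end{corollary}

\section{Conclusion}\label{sec:end}

Assuming P$\ne$NP, we have determined up to a constant how much dispersion an efficient algorithm needs to approach the best $k$-path throughput in two-way networks. With $\alpha k$ paths and $\alpha$ large, the worst-case fraction of throughput lost has order $\alpha^{-L/(L-1)}$ for a fixed number $L\ge2$ of link capacities. It has order $1/(\alpha\log\alpha)$ when that number is unrestricted. Two path rates suffice to attain these bounds.

Two gaps remain. In symmetric networks with $L\ge4$, the best factor lies between $\Omega(\epsi^{-2/3})$ and $O(\Phi)$. In arbitrary directed networks it lies between $\Omega(\Phi)$ and $O(1/\epsi)$, which differ by a factor of order $\log(1/\epsi)$ when $L$ is unrestricted. An extension to several connections sharing the same links, as in the batches of~\cite{CFS}, would also be of interest.

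\end{document}
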